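\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\floatname{algorithm}{Mechanism}

\title{For Two Additive Agents, Incentive Ratio $\sqrt2$ Is Necessary\\ for Constant-Factor EF1 and Sufficient for $1/2$-EF1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mechanisms without payments that allocate all of $m$ indivisible goods.
The \emph{incentive ratio} of a mechanism is the largest factor by which an agent can raise his utility through a false report.
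Tao and Yang proved that, for additive valuations, $\beta$-approximate \emph{envy-freeness up to one good ($\beta$-EF1)} forces an incentive ratio of at least $1.5$ whenever $\beta>\frac12$.

We settle the remaining constant values of $\beta$ for two agents.
First, every $\beta$-EF1 mechanism for two additive agents has an incentive ratio of at least $\sqrt2$ as soon as $\beta(\lceil m/2\rceil-2)>1$.
This covers every constant $\beta>0$ when $m$ is large, and the condition is almost the weakest possible, since a truthful mechanism achieves $\beta=1/(\lceil m/2\rceil-1)$.
Second, we construct a $\frac12$-EF1 mechanism for two additive agents with an incentive ratio of $\sqrt2$; we make no claim about its running time.
Hence, the optimal two-agent ratio is exactly $\sqrt2$ for every constant $\beta\in(0,\frac12]$, and it jumps when $\beta$ passes $\frac12$.
Finally, for subadditive cancelable valuations, we extend the lower bound of $\varphi=(1+\sqrt5)/2$ from $\beta\geq\varphi-1$ to every $\beta$ with $\beta(\lceil m/2\rceil-2)>1$.
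\end{abstract}

\section{Introduction}

When indivisible goods are divided among agents, envy is sometimes unavoidable.
The standard remedy is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}, which asks that an agent's envy vanish once a single good is taken out of the envied bundle.
Its multiplicative relaxation, \emph{$\beta$-EF1}, only asks that the agent's own bundle be worth a $\beta$ fraction of what remains in the other bundle.

EF1 allocations are easy to find from known valuations, but a mechanism has to work with reported ones.
Amanatidis, Birmpas, Christodoulou, and Markakis \cite{ABCM17} characterized the deterministic truthful mechanisms that allocate all goods to two additive agents, and concluded that their fairness guarantees vanish as the number of goods grows.
It is therefore natural to tolerate a bounded gain from lying.
The \emph{incentive ratio} measures this gain as the worst-case quotient of an agent's utility after a misreport and his utility after a truthful report.

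For additive valuations, Round-Robin is EF1 and has an incentive ratio of $2$ \cite{XL20}.
On the negative side, Tao and Yang \cite[Theorem~3.1]{TY23} used two-agent instances to show that every $\beta$-EF1 mechanism with $\beta>\frac12$ has an incentive ratio of at least $1.5$.
Their proof needs four identical goods to be split evenly, and this is no longer forced when $\beta\leq\frac12$.
To our knowledge, no lower bound exceeding $1$ by a constant was known in that range.

This leaves two questions.
Can the incentive ratio be driven toward $1$ by accepting a small constant $\beta$?
And is the value $\frac12$ a feature of the problem, or only of the proof?
We answer the first question in the negative, and we show that for two agents $\frac12$ is a true threshold.

\subsection{Our Contributions}

Throughout, mechanisms are deterministic, use no payments, and allocate every good.
Table~\ref{tab:results} compares our bounds with the earlier ones.

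\begin{itemize}
\item For two additive agents and $m$ goods, every $\beta$-EF1 mechanism with $\beta(\lceil m/2\rceil-2)>1$ has an incentive ratio of at least $\sqrt2$ (Theorem~\ref{thm:lower}).
Compared with \cite{TY23}, the fairness factor that is assumed drops from above $\frac12$ to about $2/m$, while the bound drops only from $1.5$ to $\sqrt2\approx1.414$.
A truthful mechanism achieves $\beta=1/(\lceil m/2\rceil-1)$, so the assumption can hardly be weakened.

\item For two additive agents and any number of goods, there is a $\frac12$-EF1 mechanism with an incentive ratio of at most $\sqrt2$ (Theorem~\ref{thm:upper}).
Thus, our lower bound is tight wherever it applies with $\beta\leq\frac12$.
In particular, the two-agent bound of $1.5$ in \cite{TY23} does not extend to $\beta=\frac12$.

\item For two subadditive cancelable agents, every $\beta$-EF1 mechanism with $\beta(\lceil m/2\rceil-2)>1$ has an incentive ratio of at least $\varphi=(1+\sqrt5)/2$ (Theorem~\ref{thm:cancel}).
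The same bound was proved in \cite[Theorem~5.4]{TY23} under the assumption $\beta\geq\varphi-1\approx0.618$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Fairness & Earlier bounds & This paper \\ \midrule
Additive & $0<\beta\leq1/2$ & $[1,2]$ & exactly $\sqrt2$ \\
Additive & $1/2<\beta\leq1$ & $[1.5,2]$ & unchanged \\
Subadditive cancelable & $0<\beta\leq1/2$ & $[1,2]$ & $[\varphi,2]$ \\
Subadditive cancelable & $1/2<\beta<\varphi-1$ & $[1.5,2]$ & $[\varphi,2]$ \\
Subadditive cancelable & $\varphi-1\leq\beta\leq1$ & $[\varphi,2]$ & unchanged \\ \bottomrule
\end{tabular}
\caption{The infimum of the incentive ratios of $\beta$-EF1 mechanisms for two agents, constant $\beta$, and arbitrarily many goods. The earlier bounds are from \cite{XL20,TY23}.}
\label{tab:results}
\end{table}

The lower bounds also hold when the incentive ratio is taken over all numbers of agents, as in \cite{TY23}.
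The upper bound concerns two agents only, and we do not narrow the gap $[1.5,2]$ for exact EF1.
As a by-product, the optimal ratio for two additive agents is also $\sqrt2$ when each must receive a constant fraction $\beta\in(0,2/(3+\sqrt2)]$ of the maximin share (Appendix~\ref{app:mms}).

\subsection{Related Work}

The closest work is \cite{TY23}, and our lower bounds borrow two of its tools.
One is the notion of \emph{control}, which originates in \cite{ABCM17} and was adapted to incentive ratios in \cite{TY23}.
The other is a valuation on two goods that is lopsided enough to trigger control over one good, yet balanced enough that the agent cannot be denied the other.
We use them to show that an agent who wins a contested good under his control must give up every other good that he controls.
This is related in spirit to the ``no control of pairs'' condition of \cite{ABCM17}.
The analysis of our mechanism uses two textbook devices, namely local moves in load balancing and the greedy rule for knapsack.

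Incentive ratios have also been studied for divisible resources.
Bei, Tao, Wu, and Yang \cite{BTWY23} analyze the maximum Nash welfare rule and give an envy-free cake-cutting mechanism for two agents with an incentive ratio of $4/3$.
Since $4/3<\sqrt2$, Theorem~\ref{thm:lower} shows that this guarantee cannot be matched with indivisible goods under any constant approximation of EF1.

For exact truthfulness with more agents, Babaioff and Manaker Morag \cite{BM24} characterize the mechanisms that are also non-bossy and neutral, and derive strong limits on their fairness.
For randomized mechanisms, Babaioff and Frosh \cite{BF26} bound the fraction of the maximin share that is compatible with truthfulness in expectation.
They also bound the incentive slack that two agents need in order to exceed the fraction $\frac23$.
Our bounds concern deterministic mechanisms and apply to arbitrarily small constant fractions.

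\section{Preliminaries}

There are two agents and a set $G$ of $m$ goods.
We refer to agent $1$ as ``he'' and to agent $2$ as ``she''.
An \emph{allocation} is a partition $(A_1,A_2)$ of $G$; parts of a partition may always be empty.
A \emph{valuation} is a monotone function $v:2^G\to\mathbb{R}_{\geq0}$ with $v(\emptyset)=0$.
We abbreviate $v(\{g\})$, $S\setminus\{g\}$, and $S\cup\{g\}$ to $v(g)$, $S-g$, and $S+g$.
A valuation $v$ is
\begin{itemize}
\item \emph{additive}, if $v(S)=\sum_{g\in S}v(g)$ for every $S$;
\item \emph{subadditive}, if $v(S\cup T)\leq v(S)+v(T)$ for all $S,T$;
\item \emph{cancelable}, if $v(S+g)>v(T+g)$ implies $v(S)>v(T)$ whenever $g\notin S\cup T$.
\end{itemize}
Additive valuations are subadditive and cancelable.
For $K\subseteq G$, let $\one_K$ be the additive valuation $\one_K(S)=|S\cap K|$, and write $\one_g$ for $\one_{\{g\}}$.

\begin{definition}[$\beta$-EF1]
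Let $\beta\in(0,1]$.
An allocation is \emph{$\beta$-EF1} for $(v_1,v_2)$ if, for $i\neq j$, either $A_j=\emptyset$ or $v_i(A_i)\geq\beta\cdot v_i(A_j-g)$ for some $g\in A_j$.
\end{definition}

A \emph{mechanism} $\calM$ for a class of valuations maps each pair $(v,w)$ of reports from the class to an allocation $(\calM_1(v,w),\calM_2(v,w))$.
It is $\beta$-EF1 if its output is always $\beta$-EF1 for the reports.

\begin{definition}[Incentive Ratio]
The \emph{incentive ratio} of $\calM$ is the least $\alpha\geq1$ such that
\[
v(\calM_1(v',w))\leq\alpha\cdot v(\calM_1(v,w))
\quad\text{and}\quad
w(\calM_2(v,w'))\leq\alpha\cdot w(\calM_2(v,w))
\]
for all $v,v',w,w'$ in the class, and it is infinite if no such $\alpha$ exists.
For a mechanism defined for every $m$, we take the supremum over $m$.
A mechanism with ratio $1$ is \emph{truthful}.
\end{definition}

Our lower bounds use fairness only through the following two properties.
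\begin{itemize}
\item[(F1)] An agent who reports $\one_K$ with $|K|=2$ receives at least one good of $K$.
\item[(F2)] An agent who reports $\one_K$ with $|K|\geq m/2$ receives at least two goods of $K$.
\end{itemize}
Every $\beta$-EF1 mechanism with $\beta(\lceil m/2\rceil-2)>1$ has both properties.
Indeed, a violation of (F1) would give $0\geq\beta$, and a violation of (F2) would give $1\geq\beta(|K|-2)$.

\subsection{Strong Desire and Control}
\label{sec:control}

In this subsection, $\calM$ is a mechanism for a class that contains all additive valuations.
We assume that $\calM$ satisfies (F1) and has an incentive ratio of $\alpha<\varphi$.

A valuation $v$ \emph{strongly desires} a good $g$ if $v(g)>\alpha\cdot v(G-g)$.
An agent with such a valuation who can obtain $g$ by some report must also obtain it by the truthful report.
We say that an agent \emph{controls} $g$ if this agent receives $g$ at the profile $(\one_g,\one_g)$.
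Each good is controlled by exactly one agent.
After renaming the agents, we may assume that the set $K$ of goods controlled by agent $1$ has size at least $m/2$.

\begin{lemma}[\cite{ABCM17,TY23}]\label{lem:control}
If $g\in K$ and $v$ strongly desires $g$, then $g\in\calM_1(v,w)$ for every $w$.
\end{lemma}

\begin{proof}
Agent $2$ has utility $0$ at $(\one_g,\one_g)$, so no report gives her $g$ against $\one_g$.
Hence, agent $1$ can obtain $g$ against any $w$ by reporting $\one_g$, and so he obtains it by reporting $v$.
\end{proof}

For distinct $f,c\in K$, define the additive valuation $u_{f,c}=\varphi\cdot\one_f+\one_c$, which strongly desires $f$.
Missing one of the two goods lowers its value by a factor of at least $(\varphi+1)/\varphi=\varphi>\alpha$.
Therefore, for all $v$ and $w$,
\begin{equation}\label{eq:lock}
\{f,c\}\subseteq\calM_1(v,w)\quad\Longrightarrow\quad\{f,c\}\subseteq\calM_1(u_{f,c},w).
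\end{equation}

The next lemma shows that agent $1$ pays heavily for exercising his control.

\begin{lemma}\label{lem:alone}
If $w$ strongly desires $b\in K$ and $b\in\calM_1(v,w)$, then $\calM_1(v,w)\cap K=\{b\}$.
\end{lemma}

\begin{proof}
Suppose that $\calM_1(v,w)$ contains another good $f\in K$.
By \eqref{eq:lock}, agent $2$ does not receive $b$ at $(u_{f,b},w)$.
Let her report $\one_{\{b,f\}}$ instead.
Agent $1$ still receives $f$ by Lemma~\ref{lem:control}, so she receives $b$ by (F1).
This is impossible, because $w$ strongly desires $b$.
\end{proof}

Agent $2$ can exploit this by pretending to want a good that agent $1$ is certain to take.
This limits the pairs of goods that agent $1$ can ever receive.

\begin{lemma}\label{lem:pair}
If $f,c\in K$ are distinct and $\{f,c\}\subseteq\calM_1(v,w)$, then $w(K-f)\leq\alpha\cdot w(G\setminus\{f,c\})$.
\end{lemma}

\begin{proof}
By \eqref{eq:lock}, the utility of agent $2$ at $(u_{f,c},w)$ is at most $w(G\setminus\{f,c\})$.
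If she reports $\one_f$, then agent $1$ receives $f$ by Lemma~\ref{lem:control}, and she receives all of $K-f$ by Lemma~\ref{lem:alone}.
\end{proof}

\section{Additive Valuations}

This section proves a lower bound of $\sqrt2$ under a very weak fairness requirement, and then matches it with a $\frac12$-EF1 mechanism.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that $\beta(\lceil m/2\rceil-2)>1$.
Every $\beta$-EF1 mechanism for two additive agents and $m$ goods has an incentive ratio of at least $\sqrt2$.
More generally, this holds for every such mechanism that satisfies (F1) and (F2) in place of $\beta$-EF1.
\end{theorem}

\begin{proof}
Suppose that $\calM$ satisfies (F1) and (F2) and has an incentive ratio of $\alpha<\sqrt2$.
Let $K$ be as in Section~\ref{sec:control}, and fix $b\in K$.
By (F2), $\calM_1(\one_K,\one_b)$ contains two distinct goods $c,f\in K$.
By Lemma~\ref{lem:alone}, neither of them is $b$.
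Consider the following additive valuations, which vanish on all other goods.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
 & & $b$ & $c$ & $f$ \\ \midrule
Agent $1$ & $v$ & $\sqrt2$ & $1$ & $1$ \\
Agent $2$ & $\one_b$ & $1$ & $0$ & $0$ \\
Agent $2$ & $w$ & $\sqrt2$ & $1$ & $0$ \\ \bottomrule
\end{tabular}
\end{center}

At the profile $(v,\one_b)$, agent $1$ can obtain value $2$ by reporting $\one_K$.
His truthful utility is thus at least $2/\alpha>\sqrt2$.
If he received $b$, his utility would be exactly $\sqrt2$ by Lemma~\ref{lem:alone}.
Hence, $b\in\calM_2(v,\one_b)$.

At the profile $(v,w)$, agent $2$ strongly desires $b$ and can obtain it by reporting $\one_b$.
Hence, $b\in\calM_2(v,w)$.
Agent $1$ could obtain $b$ by reporting $\one_b$, by Lemma~\ref{lem:control}, so his truthful utility is at least $\sqrt2/\alpha>1$.
As he does not receive $b$, he receives both $c$ and $f$.
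Lemma~\ref{lem:pair} now gives
\[
\sqrt2+1=w(K-f)\leq\alpha\cdot w(G\setminus\{f,c\})=\alpha\sqrt2<2,
\]
which is false.
\end{proof}

To see that the condition on $\beta$ is almost necessary, let $m\geq4$ and consider the following picking mechanism in the sense of \cite{ABCM17}.
Split $G$ into fixed sets $N_1$ and $N_2$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.
Agent $i$ picks a favorite good from $N_i$, and the rest of $N_i$ goes to the other agent.
This mechanism is truthful.
Apart from the other agent's pick, the other bundle consists of at most $\lceil m/2\rceil-1$ goods, none of which agent $i$ prefers to his or her own pick.
So the mechanism is $1/(\lceil m/2\rceil-1)$-EF1.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
For two additive agents and any number of goods, Mechanism~\ref{mech} is well defined, is $\frac12$-EF1, and has an incentive ratio of at most $\sqrt2$.
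\end{theorem}

The mechanism chooses the bundle of agent $1$ from the intersection of two families.
The \emph{admissible} sets depend only on the report of agent $2$, so they limit what agent $1$ can gain by lying.
The \emph{acceptable} sets depend only on the report of agent $1$, so they limit what agent $2$ can gain.
The main task is to find a set in both families that is within a factor of $\sqrt2$ of both limits.

Let $v$ and $w$ be the reports of agents $1$ and $2$.
We replace an identically zero report by $\one_G$ and rescale so that $v(G)=w(G)=1$.
This is harmless, as an agent with the zero valuation has neither envy nor anything to gain.
We call $v(S)$ the \emph{value} and $w(S)$ the \emph{weight} of $S$.
Put
\[
\rho=\sqrt2,\qquad\lambda=1-1/\rho\approx0.2929,
\]
and note that $(1+\rho)\lambda=1/\rho$.
For $S\subseteq G$, define
\begin{equation}\label{eq:tau}
\tau(S)=1-\rho\,(1-w(S))=\rho\,(w(S)-\lambda)=\lambda+\rho\,(w(S)-\tfrac12).
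\end{equation}
Agent $2$ gains a factor of more than $\rho$ by giving up $L$ instead of $S$ exactly when $w(L)<\tau(S)$.
We always have $\tau(S)\leq w(S)$.
A set $S$ is \emph{light} if $w(S)\leq\lambda$, or equivalently $\tau(S)\leq0$.

\begin{definition}[Admissible Sets]
A set $S$ is \emph{admissible} if at least one of the following holds.
\begin{itemize}
\item[(A1)] $|S|=1$.
\item[(A2)] $|S|=2$, both goods of $S$ have weight at least $\tau(S)$, and $w(L)+\max_{g\in S}w(g)\leq\lambda$ for every $L\subseteq G$ with $w(L)<\tau(S)$.
\item[(A3)] $S$ can be partitioned into three sets, each of weight at least $\tau(S)$.
\item[(A4)] $|S|\geq4$, and every good of $S$ has weight at least $\frac23\tau(S)$.
\end{itemize}
\end{definition}

Every light set is admissible by (A3).
Moreover,
\begin{equation}\label{eq:half}
w(S)<\tfrac12\qquad\text{for every admissible $S$ with $|S|\neq1$.}
\end{equation}
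Indeed, suppose that $w(S)\geq\frac12$.
Then \eqref{eq:tau} and $2\lambda>\frac12$ give $2\tau(S)>w(S)>0$, which contradicts each of (A2)--(A4).

A set $S$ is \emph{fair} if $S=G$ or $3v(S)+v(g)\geq1$ for some $g\notin S$.
This inequality is the same as $2v(S)\geq v((G\setminus S)-g)$, so it expresses $\frac12$-EF1 for agent $1$.
Supersets of fair sets are fair.
Let $b$ be the most valuable good, with ties broken by index, and let $y=v(b)$.
We call $v$ \emph{focused} if $\rho y>1-y$.

\begin{definition}[Acceptable Sets]
If $v$ is focused, then $S$ is \emph{acceptable} if $b\in S$.
Otherwise, $S$ is \emph{acceptable} if it is fair and $v(S)\geq y/\rho$.
\end{definition}

In both cases, $G$ is acceptable, supersets of acceptable sets are acceptable, and every acceptable set is fair and has value at least $y/\rho$.

\begin{algorithm}[ht]
\caption{Two-Menu Mechanism}
\label{mech}
\begin{algorithmic}[1]
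\State $\mu\gets\max\{v(S): S\text{ is admissible}\}$
\State $\kappa\gets\min\{w(L): L\text{ is acceptable}\}$
\State $T\gets$ the lexicographically first admissible and acceptable set with $v(T)\geq\mu/\rho$ and $\tau(T)\leq\kappa$
\State \Return $(T,G\setminus T)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exist}
For all $v$ and $w$, there is an admissible and acceptable set $T$ with $v(T)\geq\mu/\rho$ and $\tau(T)\leq\kappa$.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The mechanism is well defined by Lemma~\ref{lem:exist}.
Since $T$ is fair, the output is $\frac12$-EF1 for agent $1$.
By \eqref{eq:half}, either $|T|=1$ or agent $2$ has no envy, so the output is even EF1 for her.

Whatever agent $1$ reports, he receives a set that is admissible for $w$.
Its true value is at most $\mu\leq\rho\,v(T)$.
Whatever agent $2$ reports, she gives up a set that is acceptable for $v$.
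Her true utility is then at most $1-\kappa\leq1-\tau(T)=\rho\,w(G\setminus T)$.
\end{proof}

The proof of Lemma~\ref{lem:exist} rests on two properties of admissible sets.
The first says that an admissible set that is too costly for agent $2$ can be repaired at a small loss for agent $1$.

\begin{lemma}\label{lem:exchange}
Let $S$ be admissible with $|S|\geq2$, and let $L$ be fair with $w(L)<\tau(S)$.
Then there is an admissible set $T\supseteq L$ with $\tau(T)\leq w(L)$ and $v(T)\geq\frac34v(S)$.
\end{lemma}

\begin{proof}
Write $t=\tau(S)$ and $\ell=w(L)<t$.
Let $E_1,\ldots,E_k$ be disjoint subsets of $G\setminus L$ with $v(E_1)\leq\cdots\leq v(E_k)$.
Deleting one good affects at most one of these sets, so the fairness of $L$ gives
\begin{equation}\label{eq:fair}
2v(L)\geq v(E_1)+\cdots+v(E_{k-1}).
\end{equation}
In each case below, we choose $D\subseteq S$ with $w(D)\geq t$ and set $T=(S\setminus D)\cup L$.
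Then
\[
\tau(T)\leq t-\rho\,(t-\ell)\leq\ell,
\]
and it remains to check the value and the admissibility of $T$.

\paragraph{$S$ satisfies (A2).}
Let $S=\{c,d\}$ with $v(c)\geq v(d)$, and take $D=\{d\}$.
Both goods weigh more than $\ell$, so they lie outside $L$.
By \eqref{eq:fair}, $v(T)\geq v(c)+v(d)/2\geq\frac34v(S)$.
By (A2), the set $T=L+c$ is light.

\paragraph{$S$ satisfies (A3).}
Let $(D_1,D_2,D_3)$ be the partition given by (A3), and let $E_i=D_i\setminus L$.
Number the parts so that $v(E_1)\leq v(E_2)\leq v(E_3)$, and take $D=D_1$.
By \eqref{eq:fair}, $v(L)\geq v(E_1)$.
So $E_1$ is the least valuable of the four sets $E_1,E_2,E_3,L$, which partition $S\cup L$.
Hence, $T=E_2\cup E_3\cup L$ has value at least $\frac34v(S\cup L)$.

For $i\in\{2,3\}$, we have
\[
w(T)\leq w(S)-w(D_1)-w(D_i\cap L)+\ell\leq w(S)-w(D_i\cap L),
\]
and therefore $\tau(T)\leq t-w(D_i\cap L)\leq w(E_i)$.
Since also $\tau(T)\leq w(L)$, the partition $(E_2,E_3,L)$ shows that $T$ satisfies (A3).

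\paragraph{$S$ satisfies (A4).}
Any two goods of $S$ weigh at least $\frac43t$ together, so $|S\cap L|\leq1$.
If $S\cap L=\emptyset$, let $D$ consist of the two least valuable goods of $S$.
Then $v(D)\leq v(S)/2$, and $v(L)\geq v(D)/2$ by \eqref{eq:fair}.
Thus, $v(T)\geq v(S)-v(D)/2\geq\frac34v(S)$.
If $S\cap L=\{g\}$, let $h$ be the least valuable good of $S-g$ and take $D=\{g,h\}$.
As $|S-g|\geq3$, \eqref{eq:fair} gives $v(L)\geq v(h)$, and so $v(S\cup L)\geq4v(h)$.
Thus, $v(T)=v(S\cup L)-v(h)\geq\frac34v(S)$.

In both situations, $w(T)\leq w(S)-\frac43t+\ell\leq w(S)-t/3$, and hence $\tau(T)\leq\frac23t$.
The set $S\setminus D$ is disjoint from $L$ and has at least two goods, each of weight at least $\frac23t$.
Splitting it into two nonempty parts and taking $L$ as the third part shows that $T$ satisfies (A3).
\end{proof}

The second property says that there are enough admissible sets to treat agent $1$ fairly.
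Its proof is in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $g^*$ be a good of maximum weight.
\begin{itemize}
\item[(a)] If $w(g^*)>\frac12$, then $G-g^*$ can be partitioned into two admissible sets.
\item[(b)] In all cases, $G-g^*$ can be partitioned into three admissible sets.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $S$ be admissible with $v(S)=\mu$, and let $L$ be acceptable with $w(L)=\kappa$.
Since $\{b\}$ is admissible, $\mu\geq y$.
Every light set $T$ is admissible and has $\tau(T)\leq0\leq\kappa$.
So any light acceptable set of value at least $\mu/\rho$ is as required.

\paragraph{Case 1: $S$ is acceptable.}
If $\tau(S)\leq\kappa$, take $T=S$.
Assume that $\tau(S)>\kappa$.
If $|S|\geq2$, take the set $T$ from Lemma~\ref{lem:exchange}.
It is acceptable because it contains $L$, and its value suffices because $\frac34>1/\rho$.

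Now let $S=\{g\}$, so that $\mu=y$.
Then $v$ is not focused, since otherwise $g=b$ and $\kappa=w(b)\geq\tau(S)$.
If $\kappa\leq\lambda$, then $L$ is light and $v(L)\geq y/\rho=\mu/\rho$, so we take $T=L$.
If $\kappa>\lambda$, then $\tau(S)>\lambda$, and so $w(g)>\frac12$ by \eqref{eq:tau}.
Let $T$ be the more valuable of the two sets in Lemma~\ref{lem:split}(a).
It is fair because $2v(T)+v(g)\geq1$, and
\[
v(T)\geq(1-y)/2\geq\rho y/2=y/\rho=\mu/\rho.
\]
So $T$ is acceptable.
Finally, $w(T)<\frac12$ gives $\tau(T)<\lambda<\kappa$.

\paragraph{Case 2: $S$ is not acceptable, and $v$ is focused.}
Here $b\notin S$, so $\mu\leq1-y<\rho y$.
Take $T=\{b\}$, which is admissible and acceptable and has $\tau(T)\leq w(b)=\kappa$.

\medskip
In the remaining two cases, $S$ is not acceptable and $v$ is not focused.
As $v(S)\geq y$, the set $S$ is not fair.
Note also that every fair set of value at least $\mu/\rho$ is now acceptable.

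\paragraph{Case 3: $1-y\geq3\mu/\rho$.}
Every fair set has value at least $(1-y)/3\geq\mu/\rho$ and is therefore acceptable.
Let $P$ be the most valuable of the three sets in Lemma~\ref{lem:split}(b).
It is fair because $3v(P)+v(g^*)\geq1$.
If $\tau(P)\leq\kappa$, take $T=P$.
Otherwise, observe that $w(P)\leq\frac12$, either by \eqref{eq:half} or because $P$ is a single good other than $g^*$.
Hence, $\kappa<\tau(P)\leq\lambda$.
So $L$ is light, and we take $T=L$.

\paragraph{Case 4: $1-y<3\mu/\rho$.}
We construct a light set greedily.
From $y\leq\mu$, we get
\begin{equation}\label{eq:mu}
\mu>\frac{1}{1+3/\rho}>0.32.
\end{equation}
Since $S$ is not fair, $S\neq G$ and every good outside $S$ has value less than $1-3\mu$.
In particular, $\mu<\frac13$.
Also, $y>1-3\mu/\rho>1-3\mu$, so $b\in S$.

Let $H$ be the set of goods outside $S$ that have positive value.
By \eqref{eq:mu}, $v(H)=1-\mu>17(1-3\mu)$, and so $|H|\geq18$.
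Let $h$ be a good of minimum weight in $H$.
If $w(S)\leq\frac14$, then
\[
w(S+h)\leq w(S)+\frac{1-w(S)}{18}\leq\frac{7}{24}<\lambda,
\]
and $S+h$ would be an admissible set of value greater than $\mu$.
Hence, $w(S)>\frac14$ and $w(H)<\frac34$.

Order the goods of $H$ by nondecreasing ratio $w(g)/v(g)$, and let $T$ be the shortest prefix with $v(T)\geq\mu/\rho$.
It exists since $v(H)>\mu$, and it satisfies $v(T)<\mu/\rho+1-3\mu$.
By the choice of the order,
\[
w(T)\leq w(H)\cdot\frac{v(T)}{v(H)}\leq\frac34\cdot\frac{1-3\mu+\mu/\rho}{1-\mu}\leq\lambda.
\]
The last inequality rearranges to $4/\rho-1\leq(5+1/\rho)\mu$.
It follows from \eqref{eq:mu}, because $(4/\rho-1)(1+3/\rho)=5+1/\rho$.
So $T$ is light.
It is also fair, since $b\notin T$ and $3v(T)+y\geq3\mu/\rho+y>1$.
Hence, $T$ is as required.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the exact ratio.

\begin{corollary}
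If $\beta\leq\frac12$ and $\beta(\lceil m/2\rceil-2)>1$, then the smallest incentive ratio of a $\beta$-EF1 mechanism for two additive agents and $m$ goods is $\sqrt2$.
\end{corollary}

\section{Subadditive Cancelable Valuations}

For subadditive cancelable valuations, Round-Robin is EF1 \cite{ABLLR23} and has an incentive ratio of $2$ \cite{TY23}.
Lemma~\ref{lem:pair} lets us carry the lower bound of $\varphi$ from \cite{TY23} over to the same range of $\beta$ as in Theorem~\ref{thm:lower}.
As in \cite{TY23}, the proof uses a single non-additive valuation, which depends only on a number of goods.

\begin{theorem}\label{thm:cancel}
Suppose that $\beta(\lceil m/2\rceil-2)>1$.
Every $\beta$-EF1 mechanism for two subadditive cancelable agents and $m$ goods has an incentive ratio of at least $\varphi$.
\end{theorem}

\begin{proof}
Suppose that such a mechanism has an incentive ratio of $\alpha<\varphi$.
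Let $K$ be as in Section~\ref{sec:control}, and let $k=|K|$.
The condition on $\beta$ implies that $k\geq4$.
Choose numbers
\[
0=x_0<1=x_1<\cdots<x_{k-2}=1.1<x_{k-1}=1.9<x_k=2,
\]
and define $w(S)=x_{|S\cap K|}$.
This valuation is cancelable, as it orders sets in the same way as $\one_K$.
It is subadditive, as it ignores goods outside $K$ and takes values in $[1,2]$ on all sets that meet $K$.

By (F2), agent $1$ receives two distinct goods $f,c\in K$ at the profile $(\one_K,w)$.
Lemma~\ref{lem:pair} gives $1.9\leq1.1\,\alpha$, so $\alpha>1.7>\varphi$, a contradiction.
\end{proof}

\section{Discussion and Future Directions}

For two additive agents, the trade-off between fairness and incentives is flat over a long range.
Truthfulness is possible up to $\beta\approx2/m$.
From just above that point up to $\beta=\frac12$, the optimal ratio is $\sqrt2$, and beyond $\frac12$ it is at least $1.5$ \cite{TY23}.

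The main question that we leave open concerns more agents.
Is there a constant $\beta>0$ for which a $\beta$-EF1 mechanism has an incentive ratio below $2$ for every number of additive agents?
Our mechanism relies on the fact that one bundle determines the other, and we do not know how to extend it.
It also optimizes over exponentially many sets, so it would be useful to know whether a ratio close to $\sqrt2$ can be reached in polynomial time.
Finally, for subadditive cancelable valuations, we do not know whether $\varphi$ is attainable for any constant $\beta>0$.

\begin{thebibliography}{ABLLR23}

\bibitem[ABCM17]{ABCM17}
G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis.
Truthful allocation mechanisms without payments: Characterization and implications on fairness.
In \emph{EC}, 2017. arXiv:1705.10706.

\bibitem[ABLLR23]{ABLLR23}
G.~Amanatidis, G.~Birmpas, P.~Lazos, S.~Leonardi, and R.~Reiffenh\"auser.
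Round-Robin beyond additive agents: Existence and fairness of approximate equilibria.
In \emph{EC}, 2023.

\bibitem[BF26]{BF26}
M.~Babaioff and G.~Frosh.
On the limitations of truthful maximin share approximation.
arXiv:2611.41740, 2026.

\bibitem[BM24]{BM24}
M.~Babaioff and N.~Manaker Morag.
On truthful mechanisms without Pareto-efficiency: Characterizations and fairness.
arXiv:2411.11131, 2024.

\bibitem[BTWY23]{BTWY23}
X.~Bei, B.~Tao, J.~Wu, and M.~Yang.
The incentive guarantees behind Nash welfare in divisible resources allocation.
arXiv:2308.08903, 2023.

\bibitem[Bud11]{Bud11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[LMMS04]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

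\bibitem[TY23]{TY23}
B.~Tao and M.~Yang.
Fair and almost truthful mechanisms for additive valuations and beyond.
arXiv:2306.15920, 2023.

\bibitem[XL20]{XL20}
M.~Xiao and J.~Ling.
Algorithms for manipulating sequential allocation.
In \emph{AAAI}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}

For $k\in\{2,3\}$, choose a partition of $G-g^*$ into $k$ parts whose list of weights, sorted in nonincreasing order, is lexicographically smallest.
Then move all of its goods of weight zero to one part of minimum weight.
We call the result \emph{balanced}.
For any two parts $P,P'$ and any $h\in P$, we have
\begin{equation}\label{eq:balanced}
w(P')\geq w(P)-w(h).
\end{equation}
If $w(h)=0$, this holds because $P$ has minimum weight.
If $w(h)>0$ and \eqref{eq:balanced} failed, moving $h$ to $P'$ would give a lexicographically smaller list.

We show that every part $P$ of a balanced partition is admissible, with $k=2$ in (a) and $k=3$ in (b).
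We may assume that $|P|\geq2$ and that $P$ is not light.
Write $p=w(P)>\lambda$ and $t=\tau(P)\in(0,1]$.

\paragraph{Part (a).}
The two parts weigh less than $\frac12$ together.
By \eqref{eq:balanced}, every $h\in P$ satisfies
\[
w(h)>2p-\tfrac12\geq(1+\rho)p-1/\rho=t+(p-\lambda),
\]
where the second inequality is equivalent to $(\rho-1)(\frac12-p)\geq0$.
Thus, $w(h)>t$ and $w(P-h)+t<\lambda$ for every $h\in P$.
This gives (A2) if $|P|=2$, and (A3) if $|P|\geq3$.

\paragraph{Part (b).}
Let $a$ and $z$ be the largest and the smallest weight of a good in $P$.
By \eqref{eq:balanced}, each of the other two parts weighs at least $p-z$, so
\begin{equation}\label{eq:total}
a\leq w(g^*)\leq1-3p+2z.
\end{equation}
Since $p=1-(1-t)/\rho$ and $7/\rho<4.95$, it follows that
\begin{equation}\label{eq:gap}
p-2a\geq7p-2-4z\geq0.05+4.95\,t-4z\geq5t-4z.
\end{equation}

\emph{Suppose that $|P|\geq4$.}
If $z\geq\frac23t$, then (A4) holds.
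If $z\geq t/2$ and $|P|\geq6$, then any partition of $P$ into three sets of at least two goods gives (A3).
In the two remaining situations, we claim that $p\geq2a+3t$.
\begin{itemize}
\item If $z<t/2$, the claim is immediate from \eqref{eq:gap}.
\item If $z<\frac23t$ and $|P|\leq5$, then $p\leq4a+z$, and \eqref{eq:total} gives $13p\leq4+9z<4+6t$.
Since $13/\rho<9.2$, we also have $13p\geq3.8+9.2\,t$.
Hence, $t<\frac1{16}$, which means that $0.05>0.8\,t$.
By \eqref{eq:gap}, $p-2a\geq(0.8+4.95-\frac83)\,t\geq3t$.
\end{itemize}
Now collect goods of $P$ one at a time until their weight reaches $t$, and then form a second set in the same way.
Each of the two sets weighs less than $t+a$, so by the claim the remaining goods weigh at least $t$.
Thus, (A3) holds.

\emph{Suppose that $|P|\leq3$.}
Then $p\leq2a+z$, and \eqref{eq:gap} gives $z\geq t$.
If $|P|=3$, this is (A3).
So let $|P|=2$, and let $c\in P$ have weight $a$.
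If (A2) fails, there is a set $L$ with
\[
w(L)<t\qquad\text{and}\qquad a+w(L)>\lambda.
\]
We use $L$ to partition $G-g^*$ into three sets of weight less than $p$, which contradicts the choice of the balanced partition.

First, $a>\lambda-t=1/\rho-\rho p$.
Substituting $z=p-a$ in \eqref{eq:total} gives $p+3a\leq1$.
Together, these yield $p>(3/\rho-1)/(3\rho-1)>\frac13$.
As $2z\leq p$, \eqref{eq:total} now gives $w(g^*)\leq1-2p<p$.
So every good weighs less than $p$.

The set $L$ contains neither $c$ nor $g^*$, since both weigh at least $t$.
The first new part is $L+c$, whose weight is less than $t+a\leq p$.
The set $X=G\setminus(L\cup\{c,g^*\})$ of remaining goods satisfies
\[
w(X)=1-w(g^*)-(a+w(L))<1-a-\lambda=1/\rho-a<\rho p<\tfrac32p.
\]
If $w(X)<p$, use $X$ and $\emptyset$ as the other two parts.
Otherwise, $X$ has a subset $Y$ with $p/2\leq w(Y)<p$: take a single good of weight at least $p/2$ if there is one, and otherwise collect goods until their weight reaches $p/2$.
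Then both $Y$ and $X\setminus Y$ weigh less than $p$.
This gives the desired contradiction, so (A2) holds.
\qed

\section{Maximin Shares}
\label{app:mms}

With two agents, the \emph{maximin share} of a valuation $v$ is $\max_{S\subseteq G}\min\{v(S),v(G\setminus S)\}$ \cite{Bud11}.
A mechanism is \emph{$\beta$-MMS} if it always gives each agent at least $\beta$ times the maximin share of the reported valuation.
For truthful mechanisms with two additive agents, the best achievable factor is $\Theta(1/m)$ \cite{ABCM17}.
Our proofs show that the factor remains $O(1/m)$ for every incentive ratio below $\sqrt2$, and becomes a constant at $\sqrt2$.

\begin{corollary}
If $\beta\leq2/(3+\sqrt2)\approx0.453$ and $\beta\lfloor m/4\rfloor>1$, then the smallest incentive ratio of a $\beta$-MMS mechanism for two additive agents and $m$ goods is $\sqrt2$.
\end{corollary}

\begin{proof}
The maximin share of $\one_K$ is $\lfloor|K|/2\rfloor$.
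So every $\beta$-MMS mechanism with $\beta\lfloor m/4\rfloor>1$ satisfies (F1) and (F2), and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, let $(T,G\setminus T)$ be the output of Mechanism~\ref{mech}.
After normalization, both maximin shares are at most $\frac12$.
Since $T$ is fair and $v(T)\geq y/\rho$, we have $1\leq3v(T)+y\leq(3+\sqrt2)\,v(T)$, which is the guarantee for agent $1$.
By \eqref{eq:half}, agent $2$ receives either more than half of the total weight or all goods but one.
In the latter case, her bundle contains one side of every partition of $G$ into two sets.
Either way, she receives her full maximin share.
\end{proof}

\end{document}
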